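# A Short Proof of U-Learnability for Universal Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives one short proof of both U-learnability theorems of Muggleton and Page, which state that time-bounded programs are learnable under exponential and under polynomial size-based priors. The original proof for exponential priors searches superpolynomially many hypotheses, and needs a long average-case analysis to pay for the search. That analysis can be removed. After $m$ examples, a search of depth $O(\log m)$ already covers all but $1/m$ of the prior and meets only polynomially many hypotheses. The resulting learner runs in *worst-case* polynomial time. For both kinds of prior, one application of Jensen's inequality then gives expected error $O((\log m)/m)$, in place of the original $1/\sqrt m$.

## 1 Introduction

A learner whose hypotheses are programs has infinitely many candidates and time to test only a few. Gold [3] showed that testing candidates in order leads to eventual convergence, but his model puts no bound on the wait. Valiant's model [10] demands efficiency and accuracy for every target, and for rich representations the results are largely negative.

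Muggleton and Page [8] proposed *U-learnability*, in which time and error are averaged over a prior on targets. They proved it for two families of priors, $D_P$ (their Theorem 8) and $D_E$ (their Theorem 11). The second is the harder result, and it covers logic programs enumerated by length. Given $m$ examples, its learner searches $\sqrt m$ levels of an exponentially growing enumeration. The running time is controlled by estimating nested sums over targets and samples and applying a root test. The error is controlled by Chebyshev's inequality and an average-case form of the Blumer bound.

The observation behind this paper is that, under $D_E$, the prior decays at least as fast as the levels grow. If level $i$ holds at most $c^i$ programs, then the prior mass beyond level $\ell$ is at most $c^{-\ell}$. The search can therefore stop at $\ell\approx\log_c m$. No expensive runs remain to be averaged, and the two theorems become two cases of one argument. The only probabilistic tools are the inequalities of Jensen and Markov, and no result of [8] is assumed.

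The other ingredients are known. The closest earlier argument is the proof of Theorem 8 in [8], which also splits the error according to whether a truncated search contains the target. Hypothesis classes that grow with the sample appear in Benedek and Itai [1] and in Linial, Mansour and Rivest [4]. Limiting an enumeration by the amount of data seen is a familiar device in inductive inference [9]. Lemma 2 below is the expectation form of the bound of Blumer et al. [2], proved by the exponential-moment method standard in PAC-Bayesian analysis (see Maurer [5]). Muggleton [7] obtained expected error of order $(\log m)/m$ for posterior maximisation under a rapidly decaying prior. An early account of the model is [6].

Section 2 recalls the model, and Section 3 contains the whole proof. Section 4 describes limits on strengthening the result. Section 5 adds background knowledge, and Section 6 concludes.

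## 2 U-learnability model

### 2.1 Preliminaries

Let $X$ be a set of non-empty strings, the *examples*, and $R$ a set of strings, the *programs*. Fix a positive integer $k$. A *hypothesis* is a pair $(r,d)$, where $r\in R$ and the positive integer $d$ is the coefficient of the time bound $d|x|^k$.

A fixed evaluator computes the label, 0 or 1, that $(r,d)$ gives to $x$, within $d|x|^k$ steps. Members of the concept represented by $r$ are accepted for all sufficiently large $d$, and non-members are always rejected.

### 2.2 Protocol

Let $F$ be a family of distributions over hypotheses and $G$ a family of distributions over $X$. Their members carry parameters $n_F$ and $n_G$. A target $(r,d)$ is drawn from some $D_F\in F$. Independently, examples $x_1,x_2,\dots$ are drawn i.i.d. from some $D_G\in G$, and they are labelled by the target. The learner knows neither distribution.

After $m$ labelled examples the learner outputs a hypothesis $h_m$. Let $\mathrm{TIME}_m$ be its total running time to that point, and put
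$$M=d\sum_{i=1}^m|x_i|^k .$$
Note that $M\ge m$ and $M\ge d$.

### 2.3 Definition of U-learnability

**Definition 1 (U-learnability [8]).** The pair $(F,G)$ is *U-learnable* if there are a learner, constants $b,\alpha,\beta>0$ and a polynomial DELAY such that the following hold for all $D_F\in F$ and $D_G\in G$.

- **Time complexity.** For every $m\ge1$, $\ \mathbb E\big[\mathrm{TIME}_m^{1/b}/M\big]<\infty$.
- **Correctness.** For every $m\ge \mathrm{DELAY}(n_F,n_G)$, $\ \Pr[h_m\text{ mislabels }x_{m+1}]<\alpha m^{-\beta}$.

Expectation and probability are taken over both the target and the examples. The time condition is the one stated in footnote 2 of [8] and verified in the proof of Theorem 11 there.

## 3 Results

We first bound the error of a consistent choice from a finite set. For a fixed target, let $\mathrm{err}(h)$ be the probability under $D_G$ that $h$ and the target disagree.

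**Lemma 2.** *Fix the target and a finite set $H$ of hypotheses. Suppose $\hat h\in H$ is chosen as a function of $m$ random labelled examples and is always consistent with them. Then $\mathbb E\,\mathrm{err}(\hat h)\le(\ln|H|)/m$.*

**Proof:** A given $h$ is consistent with probability $(1-\mathrm{err}(h))^m\le e^{-m\,\mathrm{err}(h)}$, so it is chosen with at most this probability. By Jensen's inequality,
$$e^{m\,\mathbb E\,\mathrm{err}(\hat h)}\;\le\;\sum_{h\in H}\Pr[\hat h=h]\,e^{m\,\mathrm{err}(h)}\;\le\;|H|.\qquad\square$$

The next two definitions restate Definitions 4–7 and 10 of [8].

**Definition 3 (Size-based enumerations).** A *size-based enumeration* is a sequence of non-empty finite *levels* $E_1,E_2,\dots$ with union $R$ such that:

1. if $r'\in E_j$, $r\in E_i$ and $j\le i$, then $|r'|\le|r|$;
2. $E_i$ can be generated in time polynomial in the total length of its members.

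A distribution on $R$ has *level distribution* $\pi$ if $\pi$ is a distribution on the positive integers and $\Pr[r\in E_i]=\pi(i)$ for all $i$.

**Definition 4 (The distribution families).** Fix a size-based enumeration.

- **$D_E$.** Suppose $|E_i|\le c^i$ for a constant $c>1$, and fix a finite set $T$ of positive constants. A member of $D_E$ draws $r$ with level distribution $\pi(i)=(\gamma-1)\gamma^{-i}$, for some $\gamma\ge c$. It sets $d=t|r|$, where $t$ is drawn independently from any distribution on $T$. Its parameter $n_F$ is the larger of the mean and standard deviation of $\pi$.
- **$D_P$.** Suppose $|E_i|\le u(i)$ for an increasing polynomial $u$. A member of $D_P$ draws $r$ with any level distribution $\pi$ of finite variance. It sets $d=|r|+J$, where $J$ is an independent positive integer with $\Pr[J=j]\propto j^{-\gamma}$, for some $\gamma>3$. Its parameter $n_F$ is the largest of the means and standard deviations of $\pi$ and $J$.

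In round $m$ the learner searches $\ell(m)$ levels, and tries each program $r$ with the coefficients in a set $C_m(r)$. These pairs are the *candidates* of round $m$. For $D_E$, fix a positive integer $a$ with $c^a\ge2$.

| Family | Depth $\ell(m)$ | Coefficients $C_m(r)$ | Bound $B(m)$ |
|---|---|---|---|
| $D_E$ | $a\lfloor\log_2 2m\rfloor$ | positive integers $t\lvert r\rvert$ with $t\in T$ | $\lvert T\rvert\,\ell(m)\,c^{\ell(m)}$ |
| $D_P$ | $m^2$ | $\lvert r\rvert+1,\dots,\lvert r\rvert+m^2$ | $m^4u(m^2)$ |

Round $m$ involves at most $B(m)$ programs and at most $B(m)$ candidates. In both cases $B$ is non-decreasing and polynomially bounded. For $D_E$ this is because $c^{\ell(m)}\le(2m)^{a\log_2c}$.

> **The U-learning algorithm.** In round $m=1,2,\dots$:
>
> 1. Read the $m$th labelled example.
> 2. For $i=1,\dots,\ell(m)$ in turn, generate $E_i$ and test each $(r',d')$ with $r'\in E_i$ and $d'\in C_m(r')$. As soon as one is consistent with all $m$ examples, output it and end the round.
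> 3. If none is consistent, output a fixed default hypothesis.

*Figure 1: One algorithm for $D_E$ and $D_P$*

**Theorem 5 (U-learnability under $D_E$ and $D_P$).** *Let $F$ be $D_E$ or $D_P$, and let $G$ be any family of distributions over $X$. The algorithm of Figure 1 U-learns $(F,G)$, and for $m\ge2n_F$,*
$$\Pr[h_m\text{ mislabels }x_{m+1}]\le\frac{1+\ln B(m)}{m}.\tag{1}$$
*For $D_E$, the running time is polynomial in $M$ in the worst case. The same is true for $D_P$ when the programs in $E_i$ have length polynomial in $i$.*

**Proof:** Let $(r,d)$ be the target.

**Time complexity.** Let $s$ be the greatest length of a program generated in the first $m$ rounds. Each of these rounds generates at most $B(m)$ programs and tests at most $B(m)$ candidates. A tested candidate has coefficient $d'=O(s+m^2)$, and evaluating it on the sample takes at most $d'M$ steps. Since $m\le M$, there are constants $K$ and $b$, independent of $D_F$ and $D_G$, such that
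$$\mathrm{TIME}_m\le K(M+s)^b .$$

For $D_E$, every coefficient allowed by the prior is tried, so no round goes beyond the target's level. Hence $s\le|r|\le d/\min T\le M/\min T$, and $\mathrm{TIME}_m=O(M^b)$ on every run.

For $D_P$, we have $s\le s_m$, where $s_m$ is the length of the programs in $E_{m^2}$. Thus $\mathrm{TIME}_m^{1/b}/M\le K^{1/b}(1+s_m)$ for every target and sample, and the expectation is finite. If $s_m$ is polynomially bounded in $m$, then $\mathrm{TIME}_m$ is polynomial in $M$ on every run.

**Correctness.** Let $m\ge 2n_F$. The target fails to be a candidate of round $m$ with probability at most $1/m$. For $D_E$, this probability is at most
$$\sum_{i>\ell(m)}\pi(i)=\gamma^{-\ell(m)}\le c^{-\ell(m)}\le 2^{-\lfloor\log_22m\rfloor}\le\frac1m .$$
For $D_P$, by Markov's inequality, it is at most
$$\sum_{i>m^2}\pi(i)+\Pr[J>m^2]\le\frac{2n_F}{m^2}\le\frac1m .$$

For any target that is a candidate, $h_m$ is always a consistent candidate. Lemma 2 then bounds its expected error by $(\ln B(m))/m$. Averaging over targets gives (1).

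Since $\ln B(m)=O(\log m)$, the right side of (1) is below $1/\sqrt m$ for all $m\ge q$, where $q$ depends only on the family. Definition 1 therefore holds with error bound $1/\sqrt m$ and $\mathrm{DELAY}=q+2n_F$. $\square$

For the same error bound, the delays in [8] are a constant plus $(3n_F)^4$ for $D_E$, and a constant plus $(3n_F)^{4/3}$ for $D_P$.

**Example 6 (Time-bounded logic programs).** Let $R$ be the logic programs over a finite alphabet, grouped into levels by length. Let $X$ be the ground atoms, evaluated by time-bounded derivation, and take $T=\{1,10,100,1000\}$, as in Example 12 of [8]. Under $D_E$ the learner examines only the $O(\log m)$ shortest program lengths. It runs in worst-case polynomial time and has expected error $O((\log m)/m)$ under every distribution on atoms.

## 4 Limits and directions for further research

Nothing in this section is needed for Theorem 5.

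That theorem proves U-learnability under $D_P$ for every enumeration, but its additional worst-case claim assumes polynomial program lengths. Footnote 4 of [8] asserts a worst-case bound without this assumption. The argument there takes the search to stop by the target's level, which can fail when the target's coefficient is not among those tried. In general no learner achieves a worst-case bound, or even an average-case bound uniform in $m$.

**Proposition 7.** *Let $G$ consist of all distributions on $X$, each with parameter 1. There are a representation, a family $D_P$, and distributions $D_F\in D_P$ and $D_G\in G$ with the following property. Every learner that meets the correctness condition for $(D_P,G)$ has $\sup_m\mathbb E[\mathrm{TIME}_m^{1/b}/M]=\infty$ under $(D_F,D_G)$, for every $b>0$.*

**Proof:** Let $X$ be the non-empty binary strings, let $k=1$, and put $\lambda_i=2^{2^i}$. Let $E_i=\{r_i\}$, where $r_i$ is $1^i$ padded with zeros to length $\lambda_i$. Coefficients are written in binary.

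- For $i\ge2$, the hypothesis $(r_i,d)$ accepts exactly the strings of length $i$.
- The hypothesis $(r_1,d)$ accepts a string $x$ of length $n$ exactly when $d$ has at least $\lambda_n$ digits, or $x$ is among the first $2^{n-1}$ blocks of $n$ digits after the leading digit of $d$.

The evaluator rejects if it runs out of time, which for large $n$ does not affect the labels below. The requirements of Section 2.1 hold, with $r_1$ representing all of $X$. Writing down any hypothesis that accepts more than half of $\{0,1\}^n$ takes at least $\lambda_n$ steps.

Let $P_i\in D_P$ be the prior that always chooses $r_i$, with $\gamma=4$. For large $n$ the parameter of $P_n$ is $n$. Apply correctness to $P_n$ and the uniform distribution on $\{0,1\}^n$. For some $m$ polynomially bounded in $n$, the expected error is below $1/2$. So there is a sample $x_1,\dots,x_m\in\{0,1\}^n$, all labelled positive, on which $\mathrm{TIME}_m\ge\lambda_n$.

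For large $n$ we have $m\le2^{n-1}$. The same labelled sample then arises from the target $(r_1,d)$, where $d$ has binary expansion $1x_1\cdots x_m$. Take $D_F=P_1$ and $D_G(x)=4^{-|x|}$. This target and sample together have probability at least $2^{-O(nm)}$, and $M\le2^{O(nm)}$. Hence
$$\mathbb E[\mathrm{TIME}_m^{1/b}/M]\ge\lambda_n^{1/b}\,2^{-O(nm)},$$
which tends to infinity with $n$. $\square$

Muggleton and Page also propose studying exponentially growing levels under slowly decaying priors. The present method does not reach that case, since a polynomial number of candidates may then miss more than an inverse-polynomial share of the prior.

## 5 Extensions to background knowledge

In the standard setting of [8, Section 5.1], the levels consist of pairs $(r,\theta)$ of a program and a background theory, with length $|r|+|\theta|$. The learner is told the target's $\theta$. Let step 2 of Figure 1 skip every pair whose background theory differs from $\theta$. For each fixed target this leaves a fixed subset of the candidates, and it never discards the target. The proof of Theorem 5 therefore applies unchanged.

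In the setting with re-expression [8, Section 5.2], the labels depend on $(r,d)$ alone. The learner may ignore the background theory, and Theorem 5 applies directly.

## 6 Conclusion

Both U-learnability theorems follow from one property of their priors: all but $1/m$ of the mass lies on polynomially many hypotheses, which can be listed without knowing the prior. For exponential size-based priors this list has logarithmic depth. Averaging over targets is then needed only for the error, and the running time is polynomial on every run.

## References

[1] G. M. Benedek and A. Itai. Nonuniform learnability. *Journal of Computer and System Sciences*, 48(2):311–323, 1994.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[3] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

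[4] N. Linial, Y. Mansour, and R. L. Rivest. Results on learnability and the Vapnik-Chervonenkis dimension. *Information and Computation*, 90(1):33–49, 1991.

[5] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[6] S. Muggleton. Bayesian inductive logic programming. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*. ACM, 1994.

[7] S. Muggleton. Learning from positive data. In *Inductive Logic Programming (ILP-96)*, LNAI 1314, pages 358–376. Springer, 1997.

[8] S. Muggleton and C. D. Page Jr. A learnability model for universal representations. Technical Report PRG-TR-3-97, Oxford University Computing Laboratory, 1997.

[9] L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNAI 397, pages 18–44. Springer, 1989.

[10] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
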